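# A Short Proof of the Central Limit Theorem for the Sequential Particle Algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** The sequential particle algorithm approximates a Feynman–Kac flow by simulating particles, at each generation, until their total weight reaches a prescribed level. Le Gland and Oudjane (2006) proved its asymptotic normality as the level grows, for a fixed time horizon and bounded nonnegative selection functions, provided that each generation can be completed. A short proof of their theorem is given here, under the same assumptions and with the same variances. It rests on one observation: the total weight at the stopping time is almost deterministic, so it can serve as the compensator in an exponential identity of Wald type. No earlier central limit theorem, maximal inequality or error estimate for the particle system is needed.

## 1 Introduction

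Let $\{X_k,\ k=0,\dots,n\}$ be a Markov chain on a measurable space $E$, with initial distribution $\eta_0$ and transition kernels $Q_1,\dots,Q_n$. Let $g_0,\dots,g_n$ be bounded measurable nonnegative selection functions, which are allowed to vanish. The quantities to be approximated are the unnormalized and normalized flows

$$\langle\gamma_k,\phi\rangle=\mathbb E\Big[\phi(X_k)\prod_{l=0}^k g_l(X_l)\Big]\qquad\text{and}\qquad \langle\mu_k,\phi\rangle=\frac{\langle\gamma_k,\phi\rangle}{\langle\gamma_k,1\rangle}\ ,$$

where $\phi$ is a bounded measurable real function. It is assumed throughout that $\langle\gamma_n,1\rangle>0$. With $\eta_k=\mu_{k-1}Q_k$ for $k\ge1$ and $R_k\phi=Q_k(g_k\phi)$, the Markov property gives

$$\langle\gamma_k,\phi\rangle=\langle\gamma_{k-1},R_k\phi\rangle=\langle\gamma_{k-1},1\rangle\,\langle\eta_k,g_k\phi\rangle\ .\tag{1}$$

In particular, $\langle\eta_k,g_k\rangle>0$ for every $k$.

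A particle system of fixed size may receive only zero weights and die out. The sequential algorithm avoids this by making the size of each generation a stopping time. Its central limit theorem is due to Le Gland and Oudjane [6, Theorem 4], who give two proofs. The first is an induction over generations, which uses a conditional extension of the Anscombe–Rényi theorem [10] proved with the Kolmogorov maximal inequality. The second relabels the particles across generations and applies a martingale central limit theorem. Both use $\mathbb L^1$ error estimates for the particle system, and a separate study of the number of particles.

Jasra, Lee, Yau and Zhang [4, Theorem 3.2] treat a variant of the algorithm, for indicator selection functions and under a mixing condition. They replace the stopped sum by a sum of deterministic length, and then use $\mathbb L^p$ estimates and a triangular array theorem of Douc and Moulines [2]. A central limit theorem for a related algorithm on a finite space is given in [9].

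In the proof below, the characteristic function of the stopped sum is computed directly, by one Taylor expansion and one telescoping sum. The laws of large numbers that are needed, for the particle system and for its size, are then read off from the convergence in distribution being proved. The only limit theorems used are the Lévy continuity theorem, the Slutsky lemma and the basic convergence theorems of integration.

Several ingredients are classical. The induction on characteristic functions is that of Chopin [1] and Künsch [5], as adapted in [6, Section 5]. The telescoping sum is the fundamental identity of Wald [11], written with a remainder as in Miller [8]. Stopping a sum when its accumulated variance reaches a fixed level is the device behind the martingale central limit theorem of Lévy [7]. For a fixed sampling distribution, the asymptotic normality of the stopped sum is standard renewal theory, see [3]. The contribution here is to let the stopping rule of the algorithm play the role of Lévy's variance clock. This gives an estimate that is uniform in the sampling distribution, and which replaces all the auxiliary results of [6] in the proof of the theorem.

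The algorithm and the theorem are stated in Section 2. The estimate for one generation is proved in Section 3, and the theorem is deduced from it in Section 4.

## 2 Sequential Particle Algorithm

Write $\|\phi\|=\sup_{x\in E}|\phi(x)|$ and $\mathrm{var}(\phi,\nu)=\langle\nu,\phi^2\rangle-\langle\nu,\phi\rangle^2$. So that generation $0$ needs no separate treatment, let $Q_0$ be the identity kernel and set

$$\gamma_{-1}=\mu_{-1}=\gamma_{-1}^H=\mu_{-1}^H=\eta_0\ .$$

Then (1) also holds for $k=0$.

Fix a real level $H>0$. Let $\mathcal H_{k-1}^H$ be the $\sigma$-algebra generated by the generations $0,\dots,k-1$, which is trivial for $k=0$. Conditionally on $\mathcal H_{k-1}^H$, the particles $\xi_k^1,\xi_k^2,\dots$ are i.i.d. with distribution $\nu_k^H=\mu_{k-1}^HQ_k$. Their number is

$$N_k^H=\inf\Big\{N\ge1:\ \sum_{j=1}^N g_k(\xi_k^j)\ge H\,\|g_k\|\Big\}\ ,$$

and the approximate flows are

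$$\langle\gamma_k^H,\phi\rangle=\frac{\langle\gamma_{k-1}^H,1\rangle}{N_k^H}\sum_{j=1}^{N_k^H}g_k(\xi_k^j)\,\phi(\xi_k^j)\qquad\text{and}\qquad\mu_k^H=\frac{\gamma_k^H}{\langle\gamma_k^H,1\rangle}\ .\tag{2}$$

The assumption of [6, Theorem 4] is that, for every $H$,

$$\langle\mu_{k-1}^HQ_k,g_k\rangle>0\quad\text{a.s., for }k=1,\dots,n\ .\tag{A}$$

It holds for instance if $Q_kg_k>0$ at every atom of $\mu_{k-1}^H$. Under (A), each $N_k^H$ is a.s. finite by Lemma 1 below, and each $\gamma_k^H$ has positive mass.

Let $R_{k+1:n}=R_{k+1}\cdots R_n$, where $R_{n+1:n}$ is the identity, and define

$$\rho_k=\frac{\|g_k\|}{\langle\eta_k,g_k\rangle}\qquad\text{and}\qquad V_n(\phi)=\sum_{k=0}^n\frac{\mathrm{var}(g_k\,R_{k+1:n}\phi,\eta_k)}{\langle\eta_k,g_k\,R_{k+1:n}1\rangle^2}\ \frac1{\rho_k}\ .$$

**Theorem 1 (Le Gland and Oudjane).** *Assume that $\langle\gamma_n,1\rangle>0$ and that (A) holds. Then, for any bounded measurable function $\phi$,*

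$$\sqrt H\ \frac{\langle\gamma_n^H-\gamma_n,\phi\rangle}{\langle\gamma_n,1\rangle}\Longrightarrow\mathcal N(0,V_n(\phi))\ ,\tag{3}$$

*and*

$$\sqrt H\ \langle\mu_n^H-\mu_n,\phi\rangle\Longrightarrow\mathcal N\big(0,V_n(\phi-\langle\mu_n,\phi\rangle)\big)\ ,\tag{4}$$

*in distribution as $H\uparrow\infty$. Moreover, $N_k^H/H\to\rho_k$ in probability for $k=0,\dots,n$.*

The two assertions of [6, Theorem 4] are (3) with $\phi=1$, and (4). A zero variance is allowed.

**Remark 1.** As noted in [6, Remark 7], (4) follows from (3). Indeed, $\bar\phi=\phi-\langle\mu_n,\phi\rangle$ satisfies $\langle\gamma_n,\bar\phi\rangle=0$, so that

$$\langle\mu_n^H-\mu_n,\phi\rangle=\frac{\langle\gamma_n,1\rangle}{\langle\gamma_n^H,1\rangle}\ \frac{\langle\gamma_n^H-\gamma_n,\bar\phi\rangle}{\langle\gamma_n,1\rangle}\ .$$

The first factor tends to $1$ in probability, by (3) applied to the constant function $1$, and the Slutsky lemma gives (4). Since the left-hand side of (3) is linear in $\phi$ and $V_n$ is a quadratic form, the convergences (3) and (4) also hold jointly for finitely many test functions, with a Gaussian limit.

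**Remark 2.** One may assume that $\|g_k\|=1$ for every $k$. Multiplying $g_k$ by a positive constant does not change the particles, their number, the normalized flows, $\rho_k$ or $V_n$, and it multiplies $\gamma_n$ and $\gamma_n^H$ by the same constant.

## 3 An Estimate in Sequential Analysis

Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution $\nu$. Let $g$ be a measurable function with $0\le g\le1$ and $p=\langle\nu,g\rangle>0$. For $H\ge1$, set

$$D_j=\sum_{l=1}^jg(\xi_l)\qquad\text{and}\qquad N=\inf\{j\ge1:\ D_j\ge H\}\ .$$

**Lemma 1.** *The stopping time $N$ is integrable. If $f$ is a real measurable function such that $|f|\le b\,g$ for some constant $b\ge0$, and if*

$$S=\frac1{\sqrt H}\sum_{j=1}^N\big[f(\xi_j)-\langle\nu,f\rangle\big]\ ,$$

*then*

$$\Big|\,\mathbb E[e^{iS}]-\exp\Big\{-\frac{\mathrm{var}(f,\nu)}{2p}\Big\}\Big|\le\frac{C(b)}{\sqrt H}\ ,$$

*where the constant $C(b)$ depends on $b$ only.*

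*Proof.* Since $g\le1$, one has $D_j\le H+1$ for every integer $j\le N$. The event $\{N\ge j\}$ is determined by $\xi_1,\dots,\xi_{j-1}$, hence by monotone convergence

$$p\ \mathbb E[N]=\mathbb E\Big[\sum_{j\ge1}1_{\{N\ge j\}}\,g(\xi_j)\Big]\le H+1\le2H\ .\tag{5}$$

In particular $N$ is integrable, and $H\le D_N\le H+1$ a.s.

In what follows, the constants in $O(\cdot)$ depend on $b$ only. Define

$$\bar f=f-\langle\nu,f\rangle\ ,\qquad a=\frac{\langle\nu,\bar f^{\,2}\rangle}{2p}\ ,\qquad w=\frac{i\,\bar f}{\sqrt H}+\frac{a\,g}{H}\ .$$

Then $|\bar f|\le b\,(g+p)\le2b$. Also $0\le a\le b^2/2$, because $\langle\nu,\bar f^{\,2}\rangle\le\langle\nu,f^2\rangle\le b^2p$. Therefore

$$w=O\big((g+p)\,H^{-1/2}\big)\qquad\text{and}\qquad w^2=-\bar f^{\,2}/H+O\big(g\,H^{-3/2}\big)\ .$$

Since $g+p\le2$, the inequality $|e^w-1-w-\frac12w^2|\le|w|^3e^{|w|}$ yields

$$e^w-1=\frac{i\,\bar f}{\sqrt H}+\frac{a\,g-\frac12\bar f^{\,2}}{H}+O\big((g+p)\,H^{-3/2}\big)\ .$$

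The first term has zero mean under $\nu$, and so has the second by the choice of $a$. Hence

$$\langle\nu,e^w-1\rangle=O\big(p\,H^{-3/2}\big)\ .\tag{6}$$

Let $Z_j=\exp\{w(\xi_1)+\dots+w(\xi_j)\}$, with $Z_0=1$. For $j\le N$, one has $|Z_j|=e^{aD_j/H}\le e^{b^2}$. Take expectations in the telescoping sum

$$Z_N-1=\sum_{j\ge1}1_{\{N\ge j\}}\,Z_{j-1}\,\big(e^{w(\xi_j)}-1\big)\ .$$

This can be done term by term, because the sum of the moduli is at most $2e^{b^2}N$. Since $1_{\{N\ge j\}}Z_{j-1}$ is independent of $\xi_j$, it follows from (5) and (6) that

$$|\mathbb E[Z_N]-1|\le e^{b^2}\ \mathbb E[N]\ |\langle\nu,e^w-1\rangle|=O(H^{-1/2})\ .$$

Finally, since $0\le D_N-H\le1$,

$$e^{-a}Z_N=e^{iS}\,e^{a(D_N-H)/H}=e^{iS}+O(1/H)\ .$$

Taking expectations gives $\mathbb E[e^{iS}]=e^{-a}+O(H^{-1/2})$. □

**Remark 3.** The factor $p$ in (6) cancels the factor $1/p$ in the bound (5) on $\mathbb E[N]$. This is why $C(b)$ does not depend on $\nu$, and why the lemma can be applied to a random sampling distribution without any localization.

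**Example 1 (Binary selection).** If $g$ is an indicator function and $H$ is an integer, then $D_N=H$ and $N$ is negative binomial. For $f=g$, the variable $S=(H-pN)/\sqrt H$ has variance $1-p$, which is exactly $\mathrm{var}(g,\nu)/p$. Thus the fluctuations of the number of particles are a special case of the lemma, a fact that is used below for general $g$.

## 4 Proof of Theorem 1 by Induction

Following Remark 2, assume that $\|g_k\|=1$ for every $k$. Write $p_k=\langle\eta_k,g_k\rangle=1/\rho_k$, and take $H\ge1$. We show by induction on $k=-1,0,\dots,n$ that

$$\sqrt H\ \langle\gamma_k^H-\gamma_k,\phi\rangle\Longrightarrow\mathcal N(0,W_k(\phi))\quad\text{for every bounded measurable }\phi\ ,\tag{7}$$

where $W_{-1}=0$ and

$$W_k(\phi)=W_{k-1}(R_k\phi)+\langle\gamma_{k-1},1\rangle^2\,p_k\,\mathrm{var}(g_k\phi,\eta_k)\ .\tag{8}$$

For $k=-1$, the left-hand side of (7) is zero. Assume that (7) holds at step $k-1$, and set

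$$A_H(\phi)=\sqrt H\,\langle\gamma_{k-1}^H-\gamma_{k-1},R_k\phi\rangle\ ,\qquad B_H(\phi)=\frac1{\sqrt H}\sum_{j=1}^{N_k^H}\big[(g_k\phi)(\xi_k^j)-\langle\nu_k^H,g_k\phi\rangle\big]\ .$$

Since $\langle\gamma_{k-1}^H,1\rangle\,\langle\nu_k^H,g_k\phi\rangle=\langle\gamma_{k-1}^H,R_k\phi\rangle$, equations (1) and (2) give

$$\sqrt H\ \langle\gamma_k^H-\gamma_k,\phi\rangle=A_H(\phi)+\langle\gamma_{k-1}^H,1\rangle\ \frac H{N_k^H}\ B_H(\phi)\ .\tag{9}$$

The induction assumption implies that $\langle\gamma_{k-1}^H,\psi\rangle\to\langle\gamma_{k-1},\psi\rangle$ in probability for every bounded measurable $\psi$. Hence, in probability,

$$\langle\gamma_{k-1}^H,1\rangle\longrightarrow\langle\gamma_{k-1},1\rangle\qquad\text{and}\qquad\langle\nu_k^H,\psi\rangle=\frac{\langle\gamma_{k-1}^H,Q_k\psi\rangle}{\langle\gamma_{k-1}^H,1\rangle}\longrightarrow\langle\eta_k,\psi\rangle\ .\tag{10}$$

► *Joint limit of $A_H(\phi)$ and $B_H(\phi)$.* Fix a real number $u$. Apply Lemma 1 conditionally on $\mathcal H_{k-1}^H$, with $\nu=\nu_k^H$, $g=g_k$, $f=u\,g_k\phi$ and $b=|u|\,\|\phi\|$. This gives, a.s.,

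$$\Big|\,\mathbb E\big[e^{iuB_H(\phi)}\mid\mathcal H_{k-1}^H\big]-\exp\Big\{-\frac{u^2\,\mathrm{var}(g_k\phi,\nu_k^H)}{2\,\langle\nu_k^H,g_k\rangle}\Big\}\Big|\le\frac{C(b)}{\sqrt H}\ .$$

By (10), the conditional expectation converges in probability to $e^{-u^2s^2/2}$, where $s^2=\mathrm{var}(g_k\phi,\eta_k)/p_k$. Being bounded, it also converges in $\mathbb L^1$. Since $A_H(\phi)$ is $\mathcal H_{k-1}^H$-measurable, for any real $t$

$$\mathbb E\big[e^{itA_H(\phi)+iuB_H(\phi)}\big]=\mathbb E\big[e^{itA_H(\phi)}\big]\,e^{-u^2s^2/2}+o(1)\longrightarrow e^{-t^2W_{k-1}(R_k\phi)/2}\ e^{-u^2s^2/2}\ .$$

By the Lévy continuity theorem, $(A_H(\phi),B_H(\phi))$ converges in distribution to a pair $(A,B)$ of independent centered Gaussian variables, with variances $W_{k-1}(R_k\phi)$ and $s^2$.

► *Number of particles.* The previous step, applied to $\phi=1$, shows that $B_H(1)$ converges in distribution. Therefore

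$$\frac{B_H(1)}{\sqrt H}=\frac1H\sum_{j=1}^{N_k^H}g_k(\xi_k^j)-\frac{N_k^H}H\,\langle\nu_k^H,g_k\rangle\longrightarrow0$$

in probability. The first term on the right lies between $1$ and $1+1/H$, and $\langle\nu_k^H,g_k\rangle\to p_k$ by (10). Hence $N_k^H/H\to1/p_k=\rho_k$ in probability.

► *Conclusion.* By the Slutsky lemma, the right-hand side of (9) converges in distribution to $A+\langle\gamma_{k-1},1\rangle\,p_k\,B$. This variable is centered Gaussian with variance (8), which completes the induction.

Iterating (8) gives

$$W_n(\phi)=\sum_{k=0}^n\langle\gamma_{k-1},1\rangle^2\ \mathrm{var}(g_k\,R_{k+1:n}\phi,\eta_k)\ \frac1{\rho_k}\ .$$

By (1), $\langle\gamma_n,1\rangle=\langle\gamma_{k-1},1\rangle\,\langle\eta_k,g_k\,R_{k+1:n}1\rangle$ for each $k$, so that $W_n(\phi)=\langle\gamma_n,1\rangle^2\,V_n(\phi)$. This proves (3), and (4) follows by Remark 1. □

**Remark 4.** Assumption (A) is only needed for the algorithm to be defined almost surely. Without it, the algorithm is blocked at the first $k$ for which $\langle\mu_{k-1}^HQ_k,g_k\rangle=0$. The probability of being blocked by time $n$ tends to zero, and Theorem 1 remains true however the output is defined on that event. The same phenomenon is noted for a finite space in [9].

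To see this, consider the auxiliary system that uses $\nu_k^H=\eta_k$ whenever $\langle\mu_{k-1}^HQ_k,g_k\rangle=0$, and $\nu_k^H=\mu_{k-1}^HQ_k$ otherwise. In the induction for this system, (7) at step $k-1$ gives $\langle\mu_{k-1}^HQ_k,g_k\rangle\to p_k>0$ in probability. So the replacement occurs at step $k$ with probability tending to zero. Consequently the limits in (10) are unchanged, (9) holds with probability tending to one, and the rest of the proof applies as written. The two systems coincide unless a replacement occurs, which proves the claim.

## References

1. Nicolas Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *The Annals of Statistics*, 32(6):2385–2411, 2004.
2. Randal Douc and Eric Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *The Annals of Statistics*, 36(5):2344–2376, 2008.
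3. Allan Gut. *Stopped Random Walks. Limit Theorems and Applications.* Springer–Verlag, New York, 1988.
4. Ajay Jasra, Anthony Lee, Christopher Yau, and Xiaole Zhang. The alive particle filter. arXiv:1304.0151, 2013.
5. Hans R. Künsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. *The Annals of Statistics*, 33(5):1983–2021, 2005.
6. François Le Gland and Nadia Oudjane. A sequential particle algorithm that keeps the particle system alive. In H. A. P. Blom and J. Lygeros, editors, *Stochastic Hybrid Systems*, volume 337 of *Lecture Notes in Control and Information Sciences*, pages 351–389. Springer–Verlag, Berlin, 2006.
7. Paul Lévy. *Théorie de l'Addition des Variables Aléatoires.* Gauthier–Villars, Paris, 1937.
8. H. D. Miller. A generalization of Wald's identity with applications to random walks. *The Annals of Mathematical Statistics*, 32(2):549–560, 1961.
9. Philip O'Sullivan, Kosuke Imai, and Cory McCartan. Generalized sequential Monte Carlo sampling for redistricting simulation. arXiv:2603.22188, 2026.
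10. Alfréd Rényi. On the asymptotic distribution of the sum of a random number of independent random variables. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8:193–199, 1957.
11. Abraham Wald. On cumulative sums of random variables. *The Annals of Mathematical Statistics*, 15(3):283–296, 1944.
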